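\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{algorithm,algpseudocode}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ex}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}

\title{A Short Proof for the Submodular Secretary Problem with Shortlists}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the submodular $k$-secretary problem with shortlists, $n$ items arrive in random order, each is shortlisted or rejected on arrival, and at most $k$ shortlisted items are finally kept so as to maximize a monotone submodular function. Agrawal, Shadravan and Stein proved that a competitive ratio of $1-1/e-\epsilon-O(1/k)$ is attainable in $O(n)$ time with a shortlist of size $O(k)$. Abdi, Banihashem, Hajiaghayi, Kintali and Mittal recently reached this ratio with only $k$ selections, by posting a price that adapts to the number of accepted items.

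We give a short, self-contained proof of the theorem using a discrete version of such a price. The main observation is that the value of the accepted set, minus a fixed multiple of the price, satisfies in expectation the recurrence of the offline greedy algorithm. No concentration inequality, martingale or differential inequality is needed. The algorithm selects at most $k$ items and makes one oracle query per item.
\end{abstract}

\section{Introduction}

The \emph{secretary problem} asks for the best of $n$ items that are presented in random order, when each item must be taken or passed over on the spot. The optimal success probability tends to $1/e$~\cite{Dynkin}. If $k$ items may be taken and their values add up, a competitive ratio of $1-O(1/\sqrt{k})$ is possible~\cite{Kleinberg}. In the \emph{submodular $k$-secretary problem}~\cite{BHZ,GRST}, the sum is replaced by a submodular function, here assumed monotone. The natural target is then $1-1/e$, the guarantee of the offline greedy algorithm~\cite{NWF}.

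\paragraph{The model: secretary problem with shortlists.}
Agrawal, Shadravan and Stein~\cite{ASS} came arbitrarily close to this target by letting the algorithm shortlist $O(k)$ items and make its final choice at the end. The purpose of this note is to prove their theorem with as little machinery as possible.

\subsection{Problem Definition}

Let $\mathcal U$ be a set of $n$ items, let $1\le k\le n$, and let $f:2^{\mathcal U}\to\mathbb R_{\ge0}$ be monotone and submodular. The algorithm knows $n$ and $k$, sees the items in uniformly random order, and may query $f$ on sets of items it has seen. When an item arrives, the algorithm decides irrevocably whether it joins the \emph{shortlist} $A$. At the end it outputs a set $A^*\subseteq A$ of at most $k$ items.

Fix a set $S^*$ that maximizes $f$ among sets of size at most $k$, and write $\OPT=f(S^*)$. The algorithm has competitive ratio $c$ if $\Ex[f(A^*)]\ge c\cdot\OPT$ on every instance. An oracle query, an arithmetic operation and a uniform random choice each take unit time. As in~\cite{ASS}, the accuracy $\epsilon$ is fixed, and the constants in $O(\cdot)$ may depend on it.

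\subsection{Our Results}

We prove the main theorem of~\cite{ASS} in the following form. The shortlist, which there has size $O(2^{\mathrm{poly}(1/\epsilon)}k)$, here has size at most $k$, so the output is simply $A^*=A$.

\begin{theorem}\label{thm:main}
For every constant $\epsilon>0$, the submodular $k$-secretary problem with shortlists has an online algorithm with competitive ratio $1-\frac1e-\epsilon-O(\frac1k)$, shortlist size at most $k$, and running time $O(n)$. Explicitly, for every $\delta\in(0,1)$, the set $A$ selected by Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:main}
\Ex[f(A)]\ \ge\ \left(1-\frac1e-3\delta-\frac{4+3\ln(1/\delta)}{\delta k}\right)\OPT .
\end{equation}
\end{theorem}

For $k\ge2$, the choice $\delta=\sqrt{(\ln k)/k}$ gives the ratio $1-1/e-O(\sqrt{(\log k)/k})$, with an absolute constant. The streaming theorem of~\cite{ASS} also follows.

\begin{theorem}\label{thm:stream}
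For every constant $\epsilon>0$, one pass over a randomly ordered stream suffices for an expected approximation ratio of $1-\frac1e-\epsilon-O(\frac1k)$, using a buffer of $k$ items, $O(k)$ further numbers, and one oracle query per item.
\end{theorem}

\subsection{Comparison to related work}

The algorithm of~\cite{ASS} cuts the input into random slots, groups the slots into windows, and runs greedy along every subsequence of a given length in each window. Liu, Rubinstein, Vondr\'ak and Zhao~\cite{LRVZ} and Shadravan~\cite{Shadravan} replace this enumeration by a family of partial solutions of different sizes. All three keep a pool of earlier candidates that compete again. Their analyses condition on the history of the run, subsample the optimal items to equalize their conditional probabilities, and apply a concentration bound to the number of slots containing such an item. From this line of work we use only the random slots of~\cite{ASS} and their observation that an item which is never chosen does not influence the run.

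The closest work is that of Abdi, Banihashem, Hajiaghayi, Kintali and Mittal~\cite[Theorem~1.2]{ABHKM}. They showed that no shortlist is needed, obtaining $1-1/e-O((\log k)/\sqrt k)$ with $4n+1$ queries. Two central ideas below appear in their paper: a price that is exponential in the number of acceptances and decays with time, and a coupling with the run from which one item is deleted.

Their algorithm also attenuates acceptance probabilities, using a Poisson process for each item. That part serves non-monotone functions, which we do not treat. Without it, the argument outlined in~\cite[Section~1.2]{ABHKM} still has a differential inequality with a revenue term, an identity comparing the revenue with the time integral of the price, and a price scale that is raised during the run. Our proof is simpler in two respects.
\begin{itemize}
\item \emph{One potential replaces the revenue accounting and the differential inequality.} With $S$ the accepted set and $p$ the price, the quantity $f(S)-p/\delta$ satisfies a closed one-step recurrence (Proposition~\ref{prop:value}). No term involving the price is left to be bounded afterwards.
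\item \emph{The scale is fixed once, from an initial sample.} The price then depends only on $|S|$ and the slot number. Given the sample, the cardinality constraint is handled by a deterministic count (Lemma~\ref{lem:size}).
\end{itemize}
As a by-product, the error term improves by a factor of $\sqrt{\log k}$ and the number of queries drops to $n+1$.

Exponential prices have a long history in online allocation~\cite{AAP}, including in random order~\cite{AD}. Our potential is in the spirit of the drift-plus-penalty method~\cite{Neely}. The proof relies on no result from any of these works.

\subsection{Organization}

Section~\ref{sec:alg} presents the algorithm and bounds its resources. Section~\ref{sec:analysis} proves Theorem~\ref{thm:main}, and Section~\ref{sec:stream} deduces Theorem~\ref{thm:stream}.

\section{Algorithm description}\label{sec:alg}

Write $\Delta(a\mid S)=f(S\cup\{a\})-f(S)$. Given $\delta\in(0,1)$, set
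\[
u=\lfloor\delta n\rfloor,\qquad m=\lceil(1+\delta)k+1/\delta\rceil .
\]

\begin{definition}[Sample and slots]\label{def:slots}
The \emph{sample} $X$ is the set of the first $u$ items. The remaining items are cut into $m$ consecutive, possibly empty, \emph{slots}. The slot sizes are the bin loads obtained by placing $n-u$ balls independently and uniformly into $m$ bins.
\end{definition}

The algorithm accepts an item when its marginal value exceeds the current price. Each acceptance multiplies the price by $1+\delta$, and the end of each slot divides it by $1+\delta$. The sample serves only to set the starting price.

\begin{algorithm}[ht]
\caption{Submodular $k$-secretary with one price}\label{alg:main}
\begin{algorithmic}[1]
\State Draw the slot sizes as in Definition~\ref{def:slots}.
\State Reject the sample $X$, and let $M=\max_{x\in X}f(\{x\})$, with $M=0$ if $X=\emptyset$.
\State $S\gets\emptyset$, \ $A\gets\emptyset$, \ $p\gets\delta^2M$
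\For{$j=1,\dots,m$}
  \For{each item $a$ of slot $j$, as it arrives}
    \If{$\Delta(a\mid S)>p$}
      \State $S\gets S\cup\{a\}$, \ $p\gets(1+\delta)p$ \Comment{$a$ is \emph{accepted}}
      \State Add $a$ to $A$ if $|A|<k$.
    \EndIf
  \EndFor
  \State $p\gets p/(1+\delta)$
\EndFor
\State \Return $A^*=A$
\end{algorithmic}
\end{algorithm}

Thus $A$ consists of the first $k$ accepted items, or all of them if there are fewer. An implementation can stop once $|A|=k$. In the analysis we let the loop run to the end, so $S$ may grow beyond $k$ items.

\begin{prop}\label{prop:resources}
Algorithm~\ref{alg:main} shortlists at most $k$ items, makes at most $n+1$ oracle queries, and runs in time $O(n+1/\delta)$.
\end{prop}
\begin{proof}
The bound $|A|\le k$ is enforced explicitly. If we query $f(\emptyset)$ and thereafter remember $f(S)$, each item costs one query and constant time. Drawing the slot sizes and ending the slots take time $O(n+m)=O(n+1/\delta)$.
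\end{proof}

\section{Bounding the competitive ratio (Proof of Theorem~\ref{thm:main})}\label{sec:analysis}

Let $S_j$ and $p_j$ be the values of $S$ and $p$ after slot $j$, including the division that ends it. Put $S_0=\emptyset$ and $p_0=\delta^2M$. Let $O=S^*\setminus X$ be the set of optimal items outside the sample, and let $B$ be the number of items $a$ with $f(\{a\})>M$. Note that $X$ determines $M$, $O$ and $B$, and that $M$ and $f(O)$ are at most $\OPT$.

\paragraph{Proof overview.}
In expectation, each slot closes a $1/(m+1)$ fraction of the gap between $f(S)-p/\delta$ and $f(O)$ (Proposition~\ref{prop:value}). The price keeps $|S_j|$ from running far ahead of $j$ (Lemma~\ref{lem:size}). Hence nearly $k$ slots pass before $A$ is full. Since $k$ is close to $m$, the gap has by then shrunk by a factor of nearly $e$.

\subsection{Preliminaries}

We write $x^+=\max(x,0)$. Monotonicity and submodularity give $\Delta(a\mid S)\ge\Delta(a\mid T)\ge0$ whenever $S\subseteq T$. In particular, $\Delta(a\mid S)\le f(\{a\})$. Adding the items of $O$ to a set $S$ one at a time gives
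\begin{equation}\label{eq:submod}
\sum_{a\in O}\Delta(a\mid S)\ \ge\ f(S\cup O)-f(S)\ \ge\ f(O)-f(S).
\end{equation}

\subsection{Some useful properties of the sample and the slots}

Both lemmas here are standard. See~\cite{FMV} for the value of a random subset and~\cite{FNS} for independent arrival times.

\begin{lemma}\label{lem:sample}
$\Ex[B]\le1/\delta$ and $\Ex[f(O)]\ge(1-\delta)\OPT$.
\end{lemma}
\begin{proof}
By symmetry, the item in a given position after the sample has a larger singleton value than all $u$ sample items with probability at most $1/(u+1)$. So $\Ex[B]\le n/(u+1)\le1/\delta$.

Next, list $S^*$ as $o_1,o_2,\dots$ and put $d_i=\Delta(o_i\mid\{o_1,\dots,o_{i-1}\})\ge0$. Then $\OPT=f(\emptyset)+\sum_i d_i$, while $f(O)\ge f(\emptyset)+\sum_{i:\,o_i\in O}d_i$ by submodularity. Each $o_i$ lies in $O$ with probability $1-u/n\ge1-\delta$.
\end{proof}

\begin{lemma}\label{lem:times}
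Given $X$, the order and the slots of the remaining items can be generated as follows. Each $a\in\mathcal U\setminus X$ draws an independent uniform time $t_a\in(0,m]$, the items arrive in order of time, and $a$ belongs to slot $\lceil t_a\rceil$.
\end{lemma}
\begin{proof}
The slot sizes so obtained have the distribution of Definition~\ref{def:slots}, and they depend only on the unordered set of times. Given that set, all assignments of times to items are equally likely. So the order is uniform and independent of the slot sizes.
\end{proof}

\subsection{Bounding $\Ex[f(S_j)]$}

In this subsection we fix $X$, use the times of Lemma~\ref{lem:times}, and write $\Ex_X$ for expectation given $X$. Consider the potential
\[
\Phi=f(S)-p/\delta,\qquad\text{and let}\quad \Phi_j=f(S_j)-p_j/\delta .
\]
Accepting an item $a$ raises $f(S)$ by $\Delta(a\mid S)$ and raises $p/\delta$ by $p$. Therefore every arrival, accepted or not, raises $\Phi$ by exactly its \emph{surplus} $(\Delta(a\mid S)-p)^+$. At the end of slot $j$ the price falls from $(1+\delta)p_j$ to $p_j$, which raises $\Phi$ by $p_j$. Let $G_{a,j}$ be the surplus of $a$ if $a$ arrives in slot $j$, and $0$ otherwise. Then
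\begin{equation}\label{eq:step}
\Phi_j-\Phi_{j-1}\ =\ p_j+\sum_{a\in\mathcal U\setminus X}G_{a,j}.
\end{equation}

The next lemma is a discrete form of the deletion coupling of~\cite{ABHKM}.

\begin{lemma}\label{lem:delete}
For every $a\in\mathcal U\setminus X$ and $1\le j\le m$,
\[
\Ex_X[G_{a,j}]\ \ge\ \frac1m\,\Ex_X\big[\Delta(a\mid S_j)-(1+\delta)p_j\big].
\]
\end{lemma}
\begin{proof}
Run the main loop a second time with $a$ removed, keeping the starting price and all other arrival times. Let $(S'_j,p'_j)$ be the state of this run after slot $j$, and put
\[
H=\big(\Delta(a\mid S'_j)-(1+\delta)p'_j\big)^+ .
\]
Then $H$ is independent of $t_a$. The two runs have the same state as long as $a$ has not been accepted.

Suppose that $a$ arrives in slot $j$. The state $(S,p)$ it meets is a state of the second run during slot $j$. Until a slot ends, the set and the price only grow, so $S\subseteq S'_j$ and $p\le(1+\delta)p'_j$. Hence $G_{a,j}\ge H$ on this event, which has probability $1/m$ and is independent of $H$. It follows that $\Ex_X[G_{a,j}]\ge\Ex_X[H]/m$.

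Finally, $H\ge\Delta(a\mid S_j)-(1+\delta)p_j$ wherever $a$ arrives. If $a\in S_j$, the right side is at most $0$. If $a\notin S_j$, then $(S_j,p_j)=(S'_j,p'_j)$.
\end{proof}

\begin{prop}\label{prop:value}
For $0\le j\le m$, we have $\Ex_X[f(S_j)]\ge\big(1-e^{-j/(m+1)}\big)f(O)-\delta M$.
\end{prop}
\begin{proof}
In the sum in \eqref{eq:step}, keep only the at most $k$ items of $O$. Lemma~\ref{lem:delete} and \eqref{eq:submod} give, for $j\ge1$,
\[
\Ex_X[\Phi_j-\Phi_{j-1}]
\ \ge\ \frac1m\,\Ex_X\Big[f(O)-f(S_j)+\big(m-(1+\delta)k\big)p_j\Big]
\ \ge\ \frac1m\,\Ex_X\big[f(O)-\Phi_j\big],
\]
where the last step uses $m-(1+\delta)k\ge1/\delta$. Rearranged, this is the greedy recurrence of~\cite{NWF}:
\[
f(O)-\Ex_X[\Phi_j]\ \le\ \Big(1-\frac1{m+1}\Big)\big(f(O)-\Ex_X[\Phi_{j-1}]\big).
\]
Since $\Phi_0\ge-\delta M$, we get $f(O)-\Ex_X[\Phi_j]\le e^{-j/(m+1)}\big(f(O)+\delta M\big)$. The claim follows because $f(S_j)\ge\Phi_j$.
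\end{proof}

\subsection{Bounding $\Ex[f(A)]/\OPT$}

Let $L=\lfloor\log_{1+\delta}(1/\delta^2)\rfloor$. As $\ln(1+\delta)\ge\delta\ln2$, we have $L\le3\ln(1/\delta)/\delta$.

\begin{lemma}\label{lem:size}
In every run, $|S_j|\le j+L+B$ for all $0\le j\le m$.
\end{lemma}
\begin{proof}
During slot $i\le j$ the price is $\delta^2M(1+\delta)^{|S|-i+1}$. Once $|S|$ has reached $j+L$, this is at least $\delta^2M(1+\delta)^{L+1}\ge M$. From then until the end of slot $j$, an accepted item must satisfy $f(\{a\})\ge\Delta(a\mid S)>M$. There are only $B$ such items.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}.}
Let $J=k-L-B$ and $\theta=1-J/(m+1)$. Both are determined by $X$, and
\begin{equation}\label{eq:theta}
0\ \le\ \theta\ =\ \frac{m+1-k+L+B}{m+1}\ \le\ \delta+\frac{2+1/\delta+L+B}{k}.
\end{equation}
Suppose that $J\ge0$. Lemma~\ref{lem:size} gives $|S_J|\le k$, so $S_J\subseteq A$. Also $e^{-J/(m+1)}\le1/e+\theta$, because $e^{-x}$ is $1$-Lipschitz for $x\ge0$. Proposition~\ref{prop:value} with $j=J$ therefore yields
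\[
\Ex_X[f(A)]\ \ge\ \Big(1-\frac1e\Big)f(O)-(\theta+\delta)\OPT .
\]
This also holds if $J<0$, since then $\theta>1$ and the right side is at most $0$.

Now average over $X$. By Lemma~\ref{lem:sample} and \eqref{eq:theta},
\[
\Ex[f(O)]\ge(1-\delta)\OPT
\qquad\text{and}\qquad
\Ex[\theta]\ \le\ \delta+\frac{2+2/\delta+L}{k}\ \le\ \delta+\frac{4+3\ln(1/\delta)}{\delta k},
\]
which proves \eqref{eq:main}. Taking $\delta=\min(\epsilon,1)/3$ gives the ratio $1-1/e-\epsilon-O(1/k)$. Proposition~\ref{prop:resources} gives the shortlist size and the running time. \qed

\section{Streaming (Proof of Theorem~\ref{thm:stream})}\label{sec:stream}

Run Algorithm~\ref{alg:main} with $\delta=\min(\epsilon,1)/3$ and stop once $|A|=k$, so that $S=A$ throughout. The sample need not be stored, since $M$ is a running maximum, and no rejected item is used again. The memory therefore holds at most $k$ items, the $m=O(k)$ slot sizes, and a constant number of other values. Proposition~\ref{prop:resources} bounds the queries, and Theorem~\ref{thm:main} gives the approximation ratio. \qed

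\end{document}
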